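# Optimal Path Sampling by Completing the Square: From a Pointwise Identity to the Minimal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path sampling estimates a log ratio of normalizing constants by averaging along a path of unnormalized densities. Gelman and Meng found the smallest variance attainable with independent draws, and the path that attains it. We give a short proof of their result for arbitrary endpoint densities and all paths that are absolutely continuous in the path parameter at each sample point. The proof rests on one pointwise identity, checked by the product rule. After integration, it writes any finite variance as the minimal variance plus two mean squares, so the lower bound, its attainment and the uniqueness of the optimal path (up to a constant factor) follow together. No geometry is used, and for positive endpoint densities the optimality comes solely from the nonnegativity of a square. Endpoint densities with zeros require one further limit calculation.

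*Key words and phrases:* Fisher information, Hellinger distance, Rao distance, Riccati equation, score matching, thermodynamic integration.

## 1. THE PROBLEM OF CHOOSING A PATH

Many calculations in statistics and physics involve two nonnegative functions, $q_0(\omega)$ and $q_1(\omega)$, that are easy to evaluate but have unknown integrals $z_0$ and $z_1$. Bayes factors, missing-data likelihood ratios and free energy differences all call for $\lambda=\log(z_1/z_0)$. In *path sampling* (Gelman and Meng, 1998), one joins $q_0$ to $q_1$ by unnormalized densities $q(\omega|\theta)=z(\theta)p(\omega|\theta)$, $0\le\theta\le1$. One then draws $\theta_i$ uniformly, draws $\omega_i$ from $p(\omega|\theta_i)$ and computes

$$
\hat\lambda=\frac1n\sum_{i=1}^n U(\omega_i,\theta_i),\qquad U(\omega,\theta)=\frac{\partial}{\partial\theta}\log q(\omega|\theta). \tag{1}
$$

The accuracy of (1) depends on the path. The main theoretical result of Gelman and Meng (1998, Section 4.3) is that, with independent draws,

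$$
\operatorname{var}(\hat\lambda)\ge\frac{16\alpha_H^2}{n},\qquad \alpha_H=\arctan\frac{H}{\sqrt{4-H^2}}. \tag{2}
$$

Here $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2d\mu$ is the squared Hellinger distance between $p_0=q_0/z_0$ and $p_1=q_1/z_1$. Equality holds for one explicit path, unique up to a constant factor. That path continues to serve as a benchmark for annealing methods (e.g., Chehab, Hyvärinen and Risteski, 2023).

This paper gives a simpler proof of the result. We first fix the setting and review earlier derivations, together with the classical devices that we borrow (Section 2). We then prove an identity that contains both (2) and its equality case (Section 3). The Appendix supplies the extra step needed when an endpoint density has zeros.

## 2. A FRAMEWORK FOR COMPARING PATHS

### 2.1 Basic Definitions and the Variance

Let $\mu$ be a $\sigma$-finite measure, and let $0<z_t=\int q_t\,d\mu<\infty$ for $t=0,1$. A *normalized path* is a jointly measurable family of probability densities $p(\omega|\theta)$, with $p(\omega|t)=p_t(\omega)$ for $t=0,1$, that is absolutely continuous in $\theta$ for each $\omega$. A *path* is a product $q=z(\theta)p$, where $z$ is positive and absolutely continuous and $\log[z(1)/z(0)]=\lambda$. Some such regularity is implicit in (2), since a family that simply jumps from $p_0$ to $p_1$ has zero derivative almost everywhere.

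A dot denotes differentiation in $\theta$. We write $E_\theta$ for expectation under $p(\omega|\theta)$, and $E=\int_0^1E_\theta\,d\theta$. The score is $S=\dot p/p$, set to zero where $p=0$, and the Fisher information is $I(\theta)=E_\theta S^2$. Because every zero of $p$ is a minimum, $\dot p=pS$ almost everywhere. With $\ell=\log z$, we have almost surely

$$
U=\dot\ell+S. \tag{3}
$$

A path with $EU^2=\infty$ is assigned infinite variance. For any other path, $S$ is integrable by (3), and Fubini's theorem gives, for every $t\in[0,1]$,

$$
\int_0^tE_\theta S\,d\theta=\int[p(\omega|t)-p_0(\omega)]\,d\mu=0.
$$

Thus $E_\theta S=0$ for almost every $\theta$. Hence $EU=\lambda$ and, for independent draws,

$$
n\operatorname{var}(\hat\lambda)=E(U-\lambda)^2=\int_0^1(\dot\ell-\lambda)^2d\theta+\int_0^1I(\theta)\,d\theta. \tag{4}
$$

This decomposition is essentially equation (45) of Gelman and Meng (1998). The difficulty lies in minimizing its last term.

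### 2.2 Earlier Derivations and Related Methods

Gelman and Meng (1998, Appendix A.1) multiply $p$ by an auxiliary function of $\theta$, apply a weighted Cauchy–Schwarz inequality and determine the auxiliary function from a nonlinear differential equation.

The older geometric route, which goes back to Bhattacharyya (1943) and Rao (1945), treats $\sqrt p$ as a curve on the unit sphere of $L^2(\mu)$; see Mielke (2025) for a recent account using metric cones. It is brief if one quotes the minimality and uniqueness of great-circle arcs (see Cater, 2000, for minimality in Hilbert space), but that fact is the substance of the problem. The shortest direct version we know bounds the speed of the angle $\arccos\int\sqrt{pp_0}\,d\mu$ by the Cauchy–Schwarz inequality, with care where the angle is zero. It applies the inequality a second time to pass from $\int\sqrt I$ to $\int I$, and then works back through the equality conditions to identify the curve.

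We replace these steps by a single completion of the square. The device is classical. It is the Legendre–Jacobi use of a Riccati equation (Gelfand and Fomin, 1963, Chapter 5), also known in the form of Picone's identity. Related arguments appear in work on minimal Fisher information for location (Huber, 1974) and on uniqueness of harmonic maps (Ignat et al., 2020).

Two lines of recent work are closest to ours. First, our integration by parts is that of *time score matching* (Choi et al., 2022, following Hyvärinen, 2005). Chen et al. (2026) emphasize that it involves $\int I$, which they minimize numerically over parametric paths. Second, Chizat et al. (2015, Theorems 2.3 and 3.1) certify geodesics between measures of unconstrained mass by convex duality. The version of (9) below with zero right-hand side is equation (2.11b) of Mielke (2025), and Laschos and Mielke (2017, Section 3.5) give related geodesic equations for probability measures.

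Our contribution is to combine these ideas in a direct proof. For a suitable trial score, the score matching criterion takes the same value on every path, and this yields the theorem with an exact remainder. None of the works just cited is needed in the proof.

## 3. OPTIMAL PATH BY COMPLETING THE SQUARE

### 3.1 The Candidate Path and Its Score

Put $a=2\alpha_H$. Since $\sin\alpha_H=H/2$,

$$
\cos a=1-\frac{H^2}{2}=\int\sqrt{p_0p_1}\,d\mu,\qquad 0\le a\le\frac\pi2. \tag{5}
$$

Define

$$
v(\omega,\theta)=\frac{\sin[a(1-\theta)]}{\sin a}\sqrt{p_0(\omega)}+\frac{\sin(a\theta)}{\sin a}\sqrt{p_1(\omega)}, \tag{6}
$$

reading the coefficients as $1-\theta$ and $\theta$ when $a=0$, that is, when $p_0=p_1$ almost everywhere. By the addition formula for the sine, $v^2$ is the density in equation (49) of Gelman and Meng (1998).

For every $\theta$,

$$
\int v^2\,d\mu=1\qquad\text{and}\qquad\int v\dot v\,d\mu=0. \tag{7}
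$$

The first equation follows from (5) and the identity $\sin^2x+\sin^2y+2\sin x\sin y\cos(x+y)=\sin^2(x+y)$. The second follows by differentiating the first, since $v^2$ is a combination of the three integrable functions $p_0$, $p_1$ and $\sqrt{p_0p_1}$ with smooth coefficients. Thus $v^2$ is a normalized path. Its information is bounded, because $\dot v^2$ is at most a constant times $p_0+p_1$.

For $0<\theta<1$, let

$$
s=\frac{2\dot v}{v} \tag{8}
$$

be the score of this path. (At any $\omega$ where both $p_0$ and $p_1$ vanish, use $\cos[a(\theta-\frac12)]$ in place of $v$ in (8).) Since $\ddot v=-a^2v$, and likewise for the cosine,

$$
2\dot s+s^2=-4a^2. \tag{9}
$$

The proof works because the right-hand side of (9) does not depend on $\omega$, and so has the same expectation under every path.

### 3.2 An Identity for the Fisher Information

**LEMMA.** *For every normalized path with $\int_0^1I(\theta)\,d\theta<\infty$,*

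$$
\int_0^1I(\theta)\,d\theta=16\alpha_H^2+E(S-s)^2. \tag{10}
$$

*The last term vanishes if and only if $p=v^2$ almost everywhere for $\mu\times$ Lebesgue measure.*

**PROOF.** Suppose that $p_0$ and $p_1$ are positive; the Appendix removes this restriction. Then $s$ is smooth on $[0,1]$ for each $\omega$. The product rule and (9) give $2\,\partial(ps)/\partial\theta=p(2Ss-s^2-4a^2)$, that is,

$$
pS^2=4a^2p+p(S-s)^2+2\frac{\partial}{\partial\theta}(ps). \tag{11}
$$

At $\theta=0$ and $\theta=1$ we have $p=v^2$, and so $ps=2v\dot v$. Integrating (11) over $\theta$ therefore gives

$$
\int_0^1pS^2\,d\theta=4a^2\int_0^1p\,d\theta+\int_0^1p(S-s)^2\,d\theta+4\big[v\dot v\big]_{\theta=0}^{\theta=1}. \tag{12}
$$

Now integrate over $\omega$. The last term contributes zero by (7). The other integrands are nonnegative, so the order of integration is immaterial, and we obtain (10).

Finally,

$$
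\frac{\partial}{\partial\theta}\Big(\frac{p}{v^2}\Big)=\frac{p(S-s)}{v^2}.
$$

Hence $E(S-s)^2=0$ exactly when, for almost every $\omega$, the ratio $p/v^2$ stays at its initial value 1. □

Thus $\int_0^1 I(\theta)\,d\theta\ge16\alpha_H^2$ for every normalized path, with equality exactly for $v^2$. This is Lemma 2 of Gelman and Meng (1998).

### 3.3 The Minimal Variance

Returning to unnormalized paths, we obtain their full result along with the exact cost of any departure from the optimum.

**THEOREM.** *Let $q$ be a path in the sense of Section 2.1, and let the $n$ draws in (1) be independent. If $\operatorname{var}(\hat\lambda)$ is finite, then*

$$
n\operatorname{var}(\hat\lambda)=16\alpha_H^2+\int_0^1(\dot\ell-\lambda)^2d\theta+E(S-s)^2. \tag{13}
$$

*Consequently, $\operatorname{var}(\hat\lambda)\ge16\alpha_H^2/n$ for every such path, with equality if and only if, for some constant $C>0$,*

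$$
q(\omega|\theta)=Ce^{\lambda\theta}v^2(\omega,\theta) \tag{14}
$$

*almost everywhere for $\mu\times$ Lebesgue measure.*

**PROOF.** Substitute (10) into (4) to get (13). The two mean squares vanish exactly when $z(\theta)=Ce^{\lambda\theta}$ and $p=v^2$, which is (14). That path has finite variance by (3), because $\dot\ell=\lambda$ and its information is bounded. □

## 4. SUMMARY AND FURTHER RESEARCH

The optimality theorem for path sampling comes from integrating the scalar identity (11). There is no need to compute the variance of the optimal path separately, or to trace equality through a chain of inequalities. The argument also suggests where (6) comes from. Asking that $2\dot s+s^2$ be a constant $-4a^2$ and writing $s=2\dot v/v$ gives $\ddot v=-a^2v$. The endpoints then determine $v$, and normalization leads to (5).

Identity (13) divides the excess variance of a path into one part due to its normalizing constants and another due to its score. It may therefore help in assessing simple paths. It does not settle the question, raised by Gelman and Meng (1998), of what error can be achieved in practice, because (14) involves the unknown $\lambda$ and $H$. Nor does it cover dependent draws.

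## APPENDIX

### A.1 Proof of the Lemma for Endpoint Densities with Zeros

Fix $\omega$ with $\int_0^1pS^2d\theta<\infty$; almost every $\omega$ qualifies. Let $h=v$ if $p_0(\omega)+p_1(\omega)>0$, and let $h=\cos[a(\theta-\frac12)]$ otherwise. On $(0,1)$ we have $h>0$ and $s=2\dot h/h$, and (11) holds almost everywhere there.

Integrate (11) over $[\varepsilon,1-\varepsilon]$ and let $\varepsilon\downarrow0$. By monotone convergence this gives (12), and hence (10), provided that $ps$ tends to $2v\dot v$ at both endpoints. By symmetry, it suffices to consider $\theta\downarrow0$.

If $p_0(\omega)>0$, the limit holds by continuity. If $p_0(\omega)=0$, then $v(\omega,0)=0$ and we must show that $ps\to0$. The function $h$ is either positive at 0 or has a simple zero there, so $s=O(1/\theta)$. Let $m$ be the maximum of $p(\omega|\cdot)$ on $[0,\theta]$. The Cauchy–Schwarz inequality gives

$$
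m^2\le\Big(\int_0^\theta p|S|\Big)^2\le\theta\,m\int_0^\theta pS^2 .
$$

Thus $p(\omega|\theta)\le m\le\theta\int_0^\theta pS^2=o(\theta)$, and $ps\to0$ as required.

For the equality statement, suppose that $E(S-s)^2=0$. For almost every $\omega$, the ratio $p/h^2$ is locally absolutely continuous on $(0,1)$ with derivative $p(S-s)/h^2=0$. So $p=c(\omega)h^2$ on $[0,1]$ by continuity. If some $p_t(\omega)$ is positive, then $h=v$, and evaluation at $\theta=t$ gives $c(\omega)=1$. Otherwise evaluation at $\theta=0$ gives $c(\omega)=0$, and $p=0=v^2$.

Conversely, suppose that $p=v^2$ almost everywhere. By continuity, for almost every $\omega$ this holds at all $\theta$. Then $S=s$ on $(0,1)$ wherever $p>0$, so $E(S-s)^2=0$. □

## REFERENCES

BHATTACHARYYA, A. (1943). On a measure of divergence between two statistical populations defined by their probability distributions. *Bull. Calcutta Math. Soc.* **35** 99–109.

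CATER, F. S. (2000). On the curves of minimal length on spheres in real Hilbert spaces. *Real Anal. Exchange* **25** 781–786.

CHEHAB, O., HYVÄRINEN, A. and RISTESKI, A. (2023). Provable benefits of annealing for estimating normalizing constants: importance sampling, noise-contrastive estimation, and beyond. arXiv:2310.03902.

CHEN, W., LI, J., LI, S., LIN, Z., YANG, J., PAISLEY, J. and ZENG, D. (2026). A minimum variance path principle for accurate and stable score-based density ratio estimation. arXiv:2602.00834.

CHIZAT, L., SCHMITZER, B., PEYRÉ, G. and VIALARD, F.-X. (2015). An interpolating distance between optimal transport and Fisher–Rao. arXiv:1506.06430.

CHOI, K., MENG, C., SONG, Y. and ERMON, S. (2022). Density ratio estimation via infinitesimal classification. In *Proceedings of AISTATS 2022*. arXiv:2111.11010.

GELFAND, I. M. and FOMIN, S. V. (1963). *Calculus of Variations*. Prentice-Hall, Englewood Cliffs, NJ.

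GELMAN, A. and MENG, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* **13** 163–185.

HUBER, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.* **2** 1029–1033.

HYVÄRINEN, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

IGNAT, R., NGUYEN, L., SLASTIKOV, V. and ZARNESCU, A. (2020). On the uniqueness of minimisers of Ginzburg–Landau functionals. *Ann. Sci. Éc. Norm. Supér.* **53** 589–613.

LASCHOS, V. and MIELKE, A. (2017). Geometric properties of cones with applications on the Hellinger–Kantorovich space, and a new distance on the space of probability measures. arXiv:1712.01888.

MIELKE, A. (2025). Some notes on the Hellinger distance and various Fisher–Rao distances. arXiv:2510.02537.

RAO, C. R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* **37** 81–91.
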